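# Monotone Newton-type iterations in normal cones: uniqueness and global error bounds

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper studies the two-sided Newton-type process of Buică and Precup [4] for an equation $F(u)=0$ with ordered lower and upper solutions. Under a uniform bound on the relative error of linearization, we prove that the solution exists and is unique, and that the process converges to it at an explicit rate. The positive cone only has to be normal, and no compactness or convexity is used. For the supremum norm, when the relative error tends to zero on short intervals, we find the exact worst-case error after any number of steps.

Monotone convergence of Newton's method for convex mappings is classical [13, 16]. Affine invariant conditions for it are given in [15], enclosures for nonconvex equations in [1], and enclosures of higher order in [2]. The process of [4] covers differences of convex mappings. Its quadratic convergence is proved in [4, Theorem 2.2] assuming that the cone is regular and that the minimal and maximal solutions coincide. Regularity excludes $C[0,1]$, $\ell^\infty$ and $L^\infty(0,1)$. Also, the theorem does not say how many steps precede the quadratic phase.

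The related theory of coincidence equations is developed in [5] for regular or normal cones, and in [6] for strongly minihedral cones and order continuous mappings. Reflexive spaces are treated in [10]. When the cone is only normal, convergence of monotone iterations is usually derived from compactness, or from concavity or convexity as in [9, 12]. Global iteration counts for Newton's method are known for polynomial systems with nonnegative coefficients [11].

Our uniform bound is hypothesis (H2) below. It involves a modulus $\omega$ with $\omega(0+)<1$. Let $d$ be the width of the initial interval and let $h=\omega(d)$. Under the order hypotheses of [4] we obtain the following results.

* For every normal cone, (H2) implies existence, uniqueness and convergence. If $\omega$ is linear, the relative accuracy $\varepsilon$ is reached in $O\big((1+h)^3+\log\log(1/\varepsilon)\big)$ steps.
* In $C(Q)$, if (H2) holds with $\omega(0+)=0$, the error after $n$ steps is at most
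$$\min\Big\{1,\frac{h^n}{(1+h)^{n-1}}\Big\}\,d .$$
This is best possible for every $h>0$ and $n\ge1$.
* In [4, Theorem 2.2] the uniqueness assumption can be deleted. Regularity can also be weakened to normality if the inverses of the linearizations are uniformly bounded. Without this bound there may be no solution.

I have not found these results in the literature. Several of the tools are borrowed. The iteration and its monotonicity come from [4], and the affine invariant form of (H2) follows the practice of [8, 15]. Continuation in a parameter is classical [14], and the chains of upper solutions in Theorem 2.2 resemble the paths of decay used in small-gain theory [7].

## 2 Main results

The section consists of two lemmas, three theorems and a corollary. Lemma 2.1 compares the process with the iterates of one increasing mapping, and Lemma 2.2 describes such iterates on short intervals. Theorem 2.1 is the convergence result for normal cones. Theorem 2.2 gives the error bound in the supremum norm, and Theorem 2.3 shows that it is exact when $\omega(0+)=0$. Corollary 2.1 returns to the hypotheses of [4].

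Throughout, $X$ is a Banach space ordered by a closed normal cone. After an equivalent renorming [3], we assume that $0\le x\le y$ implies $\|x\|\le\|y\|$. All constants refer to this norm. Let $Z$ be an ordered linear space, let $\alpha_0\le\beta_0$ be distinct points of $X$, and let $F$ map $D=[\alpha_0,\beta_0]$ into $Z$. The first hypothesis is that of [4, Lemma 2.1], with $\Gamma$ written for $-A$.

**(H1)** $F(\beta_0)\le0\le F(\alpha_0)$. For $u\le v$ in $D$ there is a linear bijection $\Gamma(u,v):X\to Z$ with positive inverse, and
$$F(u)-F(v)\le\Gamma(u,v)(v-u),\qquad \Gamma(u,v)z\le\Gamma(\alpha,\beta)z$$
whenever $\alpha\le u\le v\le\beta$ in $D$ and $z\ge0$.

With $\Gamma_n=\Gamma(\alpha_n,\beta_n)$, the process is
$$\alpha_{n+1}=\alpha_n+\Gamma_n^{-1}F(\alpha_n),\qquad \beta_{n+1}=\beta_n+\Gamma_n^{-1}F(\beta_n).\tag{1}$$
For $\alpha\le u\le v\le\beta$ in $D$, the error of linearization is
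$$E(\alpha,\beta;u,v)=\Gamma(\alpha,\beta)(v-u)-F(u)+F(v)\ge0 .$$
It is additive over adjacent intervals $[u,v]$, $[v,w]$, so it increases with $[u,v]$.

**(H2)** There is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)<1$ such that, for $\alpha\le u\le v\le\beta$ in $D$,
$$\|\Gamma(u,v)^{-1}E(\alpha,\beta;u,v)\|\le\omega(\|\beta-\alpha\|)\,\|v-u\| .$$

We put
$$b=\beta_0-\alpha_0,\qquad d=\|b\|,\qquad h=\omega(d),\qquad d_n=\|\beta_n-\alpha_n\| .$$
No smallness of $h$ is required. Both hypotheses are preserved if $F(x)$, $\Gamma(u,v)$ and $D$ are replaced by $-F(-x)$, $\Gamma(-v,-u)$ and $-D$. We call this change *reflection*.

**Lemma 2.1** *Assume (H1) and let $Tx=x+\Gamma_0^{-1}F(x)$. Then $T$ is an increasing self-map of $D$. The sequences (1) are well defined, $(\alpha_n)$ increases, $(\beta_n)$ decreases, and*
$$T^n\alpha_0\le\alpha_n\le\beta_n\le T^n\beta_0,\tag{2}$$
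$$\beta_{n+1}-\alpha_{n+1}=\Gamma_n^{-1}E(\alpha_n,\beta_n;\alpha_n,\beta_n).\tag{3}$$
*With a pair $u\le v$ in $D$ associate*
$$S=I-\Gamma_0^{-1}\Gamma(u,v),\qquad R=(I-S)^{-1}=\Gamma(u,v)^{-1}\Gamma_0,\qquad e=\Gamma_0^{-1}E(u,v;u,v).$$
*Then $e\ge0$, the operators $S$ and $RS=R-I$ are positive, and*
$$Ty-Tx\le S(y-x)+e\quad\text{for } u\le x\le y\le v.\tag{4}$$
*If (H2) also holds, then*
$$\|Re\|\le\omega(\|v-u\|)\|v-u\|,\qquad \|(R-I)z\|\le h\|z\|\tag{5}$$
*for every $z$ with $0\le z\le c(v-u)$ for some $c>0$.*

**Proof.** For $\alpha\le u\le v\le\beta$ in $D$ and $y\ge0$,
$$\Gamma(u,v)^{-1}y-\Gamma(\alpha,\beta)^{-1}y=\Gamma(u,v)^{-1}\big(\Gamma(\alpha,\beta)-\Gamma(u,v)\big)\Gamma(\alpha,\beta)^{-1}y\ge0.\tag{6}$$
Also,
$$Tv-Tu=\Gamma_0^{-1}E(\alpha_0,\beta_0;u,v)\ge0.\tag{7}$$
Since $T\alpha_0\ge\alpha_0$ and $T\beta_0\le\beta_0$, the mapping $T$ is an increasing self-map of $D$.

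We recall the induction of [4]. Suppose that $\alpha_n\le\beta_n$ in $D$ and $F(\beta_n)\le0\le F(\alpha_n)$. Subtracting the equations (1) gives (3), and so $\alpha_n\le\alpha_{n+1}\le\beta_{n+1}\le\beta_n$. Moreover,
$$F(\alpha_{n+1})=E(\alpha_n,\beta_n;\alpha_n,\alpha_{n+1})\ge0,\qquad F(\beta_{n+1})=-E(\alpha_n,\beta_n;\beta_{n+1},\beta_n)\le0 .$$
By (6), $\alpha_{n+1}\ge T\alpha_n$ and $\beta_{n+1}\le T\beta_n$. This gives (2).

The operators $S=\Gamma_0^{-1}(\Gamma_0-\Gamma(u,v))$ and $R-I=\Gamma(u,v)^{-1}(\Gamma_0-\Gamma(u,v))$ are positive by (H1). Inequality (4) follows from
$$0\le Ty-Tx-S(y-x)=\Gamma_0^{-1}E(u,v;x,y)\le e .$$
The first estimate in (5) is a case of (H2). For the second we may assume, by scaling, that $z\le v-u$. Then $(\Gamma_0-\Gamma(u,v))z\le E(\alpha_0,\beta_0;u,u+z)$, whence
$$0\le(R-I)z\le\Gamma(u,v)^{-1}E(\alpha_0,\beta_0;u,u+z).\tag{8}$$
By (6) we may replace $\Gamma(u,v)^{-1}$ by $\Gamma(u,u+z)^{-1}$ on the right, and then (H2) applies. $\square$

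Under (H2), fix $\rho>0$ and $q<1$ with $\omega(\rho)\le q$, and put
$$\theta=\frac{1+q}2,\qquad m=\Big\lceil\frac{2(1+h)}{1-q}\Big\rceil,\qquad J=\Big\lceil\frac{2(1+h)d}{(1-q)^2\rho}\Big\rceil .$$

**Lemma 2.2** *Assume (H1) and (H2). Let $Px=(1-t)Tx+ta$, where $t\in[0,1]$ and $a\in D$.*

*(i) If $u,v\in D$ satisfy $u\le Pu$, $v\le Pv$, $P^mu\le v$ and $\|v-u\|\le\rho$, then*
$$\|v-P^mu\|\le\theta\|v-u\| .$$

*(ii) Let $x\in D$ and $\eta\ge0$ satisfy $x\le Px\le x+\eta b$ and*
$$\sigma:=\frac{\eta(1+h)d}{1-q}<\rho .$$
*Then $P^nx$ converges to a fixed point $x'\ge x$ of $P$, and $\|x'-x\|\le\sigma$.*

**Proof.** Note that $P(D)\subset D$ and that $0\le Py-Px\le Ty-Tx$ for $x\le y$.

(i) Let $S,R,e$ be associated with $(u,v)$, and put $w_k=v-P^ku$. Then $w_0\ge w_1\ge\dots\ge w_m\ge0$. For $k<m$, (4) gives
$$w_{k+1}\le Pv-P(P^ku)\le Sw_k+e,$$
that is, $(I-S)w_{k+1}\le S(w_k-w_{k+1})+e$. Applying $R$ and summing over $k$, we get
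$$m\,w_m\le\sum_{k=1}^m w_k\le(R-I)w_0+m\,Re .$$
By (5), $\|w_m\|\le(h/m+q)\|w_0\|\le\theta\|w_0\|$.

(ii) The sequence $u_n=P^nx$ increases. We show by induction that
$$\|u_n-x\|\le\sigma.\tag{9}$$
Assume (9) for some $n$ and put $g=Tu_n-Tx+\eta b$. Then
$$0\le u_n-x\le u_{n+1}-x=(Pu_n-Px)+(Px-x)\le g .$$
For small $\varepsilon>0$, let $S,R,e$ be associated with
$$u=(1-\varepsilon)x+\varepsilon\alpha_0,\qquad v=(1-\varepsilon)u_n+\varepsilon\beta_0 .$$
We have $u\le x\le u_n\le v$ and $\|v-u\|\le\sigma+\varepsilon d\le\rho$. Also $v-u\ge\varepsilon b$, so (5) applies to $z=b$. By (4), $g\le Sg+e+\eta b$, and hence $g\le Re+\eta Rb$. Therefore
$$\|g\|\le q(\sigma+\varepsilon d)+\eta(1+h)d=\sigma+q\varepsilon d .$$
Letting $\varepsilon\to0$ proves (9) for $n+1$.

The numbers $r_n=\sup_{N\ge n}\|u_N-u_n\|$ are nonincreasing and at most $\sigma$. Part (i), with $u=u_n$ and $v=u_N$ for $N\ge n+m$, gives $r_{n+m}\le\theta r_n$. Thus $(u_n)$ converges to some $x'\in D$, with $u_n\le x'$ and $\|x'-x\|\le\sigma$. Finally, (4) for the pair $(u_n,x')$ gives
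$$0\le Px'-u_{n+1}\le S(x'-u_n)+e\le(R-I)(x'-u_n)+Re .$$
By (5), the last member has norm at most $(h+q)\|x'-u_n\|$. Hence $Px'=x'$. $\square$

**Theorem 2.1** *Assume (H1) and (H2). Then $F$ has exactly one zero $u^*$ in $D$, and $\alpha_n\le u^*\le\beta_n$ for all $n$. The errors*
$$\delta_n=\max\{\|u^*-\alpha_n\|,\ \|\beta_n-u^*\|\}$$
*satisfy*
$$\delta_n\le\theta^{k+1}\rho\quad\text{for } n\ge(J+k)m,\quad k=0,1,2,\dots\tag{10}$$
*Moreover, $d_{n+1}\le\omega(d_n)d_n$ for all $n$.*

*In particular, if $\omega(t)=\ell t$ with $\ell>0$, the convergence is quadratic and*
$$\ell\,d_{n_0+k}\le2^{-2^k},\quad k\ge0,\tag{11}$$
*where $n_0=\lceil4(1+h)\rceil\big(\lceil16h(1+h)\rceil+2\big)$.*

**Proof.** We join the constant mapping $\alpha_0$ to the constant mapping $\beta_0$ through $T$. Put
$$P_jx=\begin{cases}(1-\frac jJ)\,\alpha_0+\frac jJ\,Tx,&0\le j\le J,\\[2pt] (2-\frac jJ)\,Tx+(\frac jJ-1)\,\beta_0,&J\le j\le2J.\end{cases}$$
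Then $0\le P_{j+1}x-P_jx\le b/J$ on $D$. Starting from $x_0=\alpha_0$, we apply Lemma 2.2(ii) repeatedly with $\eta=1/J$. This gives points $x_j=P_jx_j$ such that
$$x_j\le x_{j+1},\qquad\|x_{j+1}-x_j\|\le(1-\theta)\rho .$$
Since $P_{2J}$ is constant, $x_{2J}=\beta_0$. The point $u^*=x_J$ is fixed by $T$, so $F(u^*)=0$.

Define $a_0=\alpha_0$ and $a_{j+1}=P_{j+1}^ma_j$ for $j<J$. We claim that
$$a_j\le P_ja_j,\qquad a_j\le x_j,\qquad\|x_j-a_j\|\le\theta\rho .$$
This is clear for $j=0$. If it holds for $j$, then
$$a_j\le P_{j+1}a_j,\qquad a_j\le x_{j+1},\qquad \|x_{j+1}-a_j\|\le\rho .$$
The first two relations pass to $a_{j+1}$ because $P_{j+1}$ is increasing. The norm estimate for $j+1$ follows from Lemma 2.2(i).

Since $P_j\le T$ for $j\le J$, we have $a_J\le T^{Jm}\alpha_0\le u^*$. After $k$ further applications of Lemma 2.2(i), now with $P=T$, we obtain
$$\|u^*-T^n\alpha_0\|\le\theta^{k+1}\rho\quad\text{for } n\ge(J+k)m .$$
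By reflection, the same argument along the points $\beta_0=x_{2J}\ge\dots\ge x_J=u^*$ gives this bound for $\|T^n\beta_0-u^*\|$.

By (2), the monotone sequences $(\alpha_n)$ and $(\beta_n)$ both converge to $u^*$. Hence they enclose $u^*$, and (10) holds. Every zero of $F$ in $D$ lies in $[T^n\alpha_0,T^n\beta_0]$ for all $n$, so it equals $u^*$. The inequality $d_{n+1}\le\omega(d_n)d_n$ follows from (3) and (H2).

If $\omega(t)=\ell t$, take $q=1/2$ and $\rho=1/(2\ell)$. Then $n_0=(J+2)m$, and (10) gives $\ell d_{n_0}\le(3/4)^3<1/2$. Now (11) follows from $\ell d_{n+1}\le(\ell d_n)^2$. $\square$

**Remark 1.** The condition $\omega(0+)<1$ cannot be relaxed to $\omega(0+)\le1$: for $F=0$, $\Gamma=I$ and $\omega=1$, uniqueness fails. The condition does allow a corner at the solution. An example is $F(u)=-\max\{2u,3u\}$ on $[-1,1]$, with $\Gamma=3$ and $\omega=1/3$.

In the next theorem $Q$ is a compact Hausdorff space, and $C(Q)$ has the supremum norm and the pointwise order. Up to isometric order isomorphism, this includes $\mathbb R^N$ with the maximum norm, $\ell^\infty$ and $L^\infty$.

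**Theorem 2.2** *Let $X=C(Q)$, assume (H1) and (H2), and put $\kappa=(1+h)/(1-\omega(0+))$. Then*
$$\delta_n\le\min\big\{1,\ \kappa(1-1/\kappa)^n\big\}\,d,\qquad n\ge1.\tag{12}$$
*If $\omega(t)=\ell t$ with $\ell>0$, then (11) holds with $n_0=\lceil2(1+h)\ln(2+2h)\rceil$.*

**Proof.** We identify numbers with constant functions and write $\wedge$ for the pointwise minimum. Fix $K>\kappa$. For $\lambda\ge0$, call $y\in D$ *$\lambda$-admissible* if
$$\beta_0\wedge(Ty+\lambda)\le y .$$
We first prove that, if $y$ is $\lambda$-admissible and $s>0$, there is a $(\lambda+s)$-admissible $y'\ge y$ with
$$y'-y\le Ks,\qquad Ty'-Ty\le(K-1)s.\tag{13}$$
These inequalities add up over successive steps. So we may assume that $s$ is small enough that $h+K\omega(Ks)\le K-1$.

Let $v=\beta_0\wedge(y+Ks)$, and let $S,R,e$ be associated with $(y,v)$. Put
$$z=(\beta_0-y)\wedge s,\qquad g=(R-I)z+Re,\qquad y'=\beta_0\wedge(y+z+g).$$
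Since $0\le z\le v-y$, (5) gives
$$0\le g\le hs+\omega(Ks)Ks\le(K-1)s .$$
Hence $y\le y'\le v$. From $z+g=R(z+e)$ we get $S(z+g)+e=g$, and so (4) gives $Ty'-Ty\le g$. This proves (13).

To check admissibility we use the identity $\beta_0\wedge(f+c)=\beta_0\wedge((\beta_0\wedge f)+c)$, valid for functions $c\ge0$. Together with $\beta_0\wedge(y+s)=y+z$, it yields
$$\beta_0\wedge(Ty'+\lambda+s)\le\beta_0\wedge(Ty+\lambda+s+g)\le\beta_0\wedge(y+s+g)=y' .$$

Now fix $n$ and let $\lambda_k=(1-1/K)^kd$. The solution $u^*$ is $0$-admissible, so there is a $\lambda_n$-admissible $y_n\le u^*+K\lambda_n$. For $k=n-1,\dots,0$ in turn, (13) provides a $\lambda_k$-admissible $y_k$ such that
$$Ty_k\le Ty_{k+1}+(K-1)(\lambda_k-\lambda_{k+1})=Ty_{k+1}+\lambda_{k+1}.$$
Since also $Ty_k\le\beta_0$, the admissibility of $y_{k+1}$ gives $Ty_k\le y_{k+1}$. Furthermore, $y_0\ge\beta_0\wedge(\alpha_0+d)=\beta_0$. Consequently
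$$\beta_n\le T^n\beta_0\le y_n\le u^*+K(1-1/K)^nd .$$
Reflection gives the corresponding bound for $\alpha_n$. Letting $K\downarrow\kappa$ and noting that $\delta_n\le d$, we obtain (12).

If $\omega(t)=\ell t$, then (12) gives $\ell d_n\le2h(1+h)\exp(-n/(1+h))$. This is at most $1/2$ for the stated $n_0$, and (11) follows as before. $\square$

**Theorem 2.3** *Let $h>0$, $n\ge1$ and $\varepsilon>0$. On $X=Z=\mathbb R^{n+1}$ with the maximum norm there are a $C^\infty$ mapping $F$ and operators $\Gamma(u,v)$ satisfying (H1) and (H2), with $d=1$, $\omega(0+)=0$ and $\omega(1)=h$, such that*
$$\delta_n\ge\min\Big\{1,\frac{h^n}{(1+h)^{n-1}}\Big\}-\varepsilon .$$
*Thus, when $\omega(0+)=0$, the bound (12) cannot be lowered for any $h$ or $n$.*

**Proof.** Let $0<\tau<h/(1+h)$ and $\lambda_i=\tau^i$, so that $\lambda_i<h(\lambda_{i-1}-\lambda_i)$. We can therefore choose smooth functions $y_0,\dots,y_n:\mathbb R\to[0,1]$ with $0\le y_i'\le h$, all vanishing on some interval $(-\infty,\gamma]$ with $\gamma>0$, such that
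$$y_0=0,\qquad y_i(\lambda_i)=0,\quad y_i(\lambda_{i-1})=\lambda_i\quad(1\le i<n),$$
$$y_n(\lambda_{n-1})\ge\min\{1,h\lambda_{n-1}\}-\varepsilon/2 .$$
Fix $N>\gamma^{-1}\ln(n+1)$. For $x=(x_0,\dots,x_n)$, define $s=s(x)$ by
$$\sum_{i=0}^n\exp\big(N(x_i-y_i(s)-s)\big)=1 .$$
As a function of $s$, the left side has negative derivative and decreases from $\infty$ to $0$. Hence $s(x)$ is well defined and smooth, $s(0)<\gamma$, and
$$x_i\ge y_i(\lambda)+\lambda\ \text{ for some } i\quad\Longrightarrow\quad s(x)\ge\lambda.\tag{14}$$
Write $y=(y_0,\dots,y_n)$ and $\mathbf 1=(1,\dots,1)$. Implicit differentiation shows that $\nabla s$ has positive entries and that $\nabla s\cdot(\mathbf 1+y'(s))=1$.

Let $\Phi(x)=y(s(x))$. Then $\Phi(0)=0$ and $\Phi'(0)=0$. The matrix $\Phi'(x)=y'(s)\nabla s^{\top}$ is nonnegative, and its spectral radius is $\nabla s\cdot y'(s)=1-\nabla s\cdot\mathbf 1<1$. Therefore
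$$(I-\Phi'(x))^{-1}\Phi'(x)=\frac{y'(s)\nabla s^{\top}}{\nabla s\cdot\mathbf 1},\qquad\|(I-\Phi'(x))^{-1}\Phi'(x)\|\le h.\tag{15}$$

Take $F(x)=\Phi(x)-x$, $\alpha_0=0$ and $\beta_0=\mathbf 1$. Let $\Gamma(u,v)=I-W(u,v)$, where $W(u,v)$ is the entrywise minimum of $\Phi'$ on $[u,v]$. The Neumann series shows that $\Gamma(u,v)$ is invertible and that
$$0\le\Gamma(u,v)^{-1}\le(I-\Phi'(w))^{-1}\quad\text{for } w\in[u,v].$$
With $w_t=u+t(v-u)$ we have
$$E(\alpha,\beta;u,v)=\int_0^1\big(\Phi'(w_t)-W(\alpha,\beta)\big)(v-u)\,dt\ge0 .$$
So (H1) holds. Since $W\ge0$, (15) gives $\|\Gamma(u,v)^{-1}E(\alpha,\beta;u,v)\|\le h\|v-u\|$. The same norm is at most $C\|\beta-\alpha\|\|v-u\|$ for some $C\ge h$, because $\Phi'$ is Lipschitz on $D$ and $\|\Gamma(u,v)^{-1}\|\le1+h$. Thus (H2) holds with $\omega(t)=\min\{h,Ct\}$.

Here $u^*=\alpha_k=0$ and $W(0,\beta_k)=0$, so $\beta_{k+1}=\Phi(\beta_k)$. By (14) with $i=0$, we have $s(\beta_0)\ge\lambda_0$. If $1\le k<n$ and $s(\beta_{k-1})\ge\lambda_{k-1}$, then coordinate $k$ of $\beta_k$ is at least $y_k(\lambda_{k-1})=y_k(\lambda_k)+\lambda_k$. By (14), $s(\beta_k)\ge\lambda_k$. It follows that
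$$\delta_n=\|\beta_n\|\ge y_n(\lambda_{n-1})\ge\min\{1,h\tau^{n-1}\}-\varepsilon/2 .$$
It remains to take $\tau$ close enough to $h/(1+h)$. $\square$

**Remark 2.** By Theorems 2.2 and 2.3, over all spaces $C(Q)$ and all moduli with $\omega(0+)=0$ and $\omega(d)=h$, the worst-case number of steps needed to reach $\delta_n\le d/2$ is $(1+o(1))\,h\ln h$ as $h\to\infty$.

For linear $\omega$, the value of $n_0$ in Theorem 2.2 is optimal up to a factor of order $\ln h$. Indeed, take $F(u)=-u$ on $[0,1]$, with $\Gamma(u,v)=1+h(v-u)$ and $\omega(t)=ht$. Then $\alpha_n=0$ and $\beta_{n+1}\ge\beta_n-1/h$. I do not know whether the logarithm is needed for linear $\omega$, or whether the order $h^3$ in Theorem 2.1 can be lowered for general normal cones.

Conditions (16) and (17) below are hypotheses (ii) and (iii) of [4, Theorem 2.2]. Case (b) of the corollary is that theorem with its hypothesis (i) and its continuity assumptions removed. Recall that regular cones are normal.

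**Corollary 2.1** *Let $Z$ be an ordered Banach space with closed cone, and assume (H1). Suppose that there are mappings $B(w,\alpha):X\to Z$ and constants $c_1,c_2>0$ such that*
$$F(\alpha)\ge F(w)-B(w,\alpha)(w-\alpha),\tag{16}$$
$$\|(B(w,\alpha)+\Gamma(\alpha,\beta))z\|\le\big(c_1\|w-\alpha\|+c_2\|\beta-\alpha\|\big)\|z\|\tag{17}$$
*for $\alpha\le w\le\beta$ in $D$ and $z\ge0$. Put $c=c_1+c_2$ and*
$$M(x)=\sup\{\|\Gamma(x,x)^{-1}y\|:\ y\ge0,\ \|y\|\le1\}.$$
*Assume one of the following:*

*(a) $M:=\sup_{x\in D}M(x)<\infty$;*

*(b) the cone of $X$ is regular.*

*Then $F$ has exactly one zero $u^*$ in $D$, both sequences (1) converge to it, and*
$$d_{n+1}\le c\,M(u^*)\,d_n^2,\qquad M(u^*)<\infty .$$
*In case (a), (H2) holds with $\omega(t)=9cMt$. So the bounds of Theorem 2.1 apply, and those of Theorem 2.2 if $X=C(Q)$.*

**Proof.** Each $M(x)$ is finite. Otherwise there would be $y_k\ge0$ with $\|y_k\|\le2^{-k}$ and $\|\Gamma(x,x)^{-1}y_k\|\ge k$, and $\Gamma(x,x)^{-1}\sum_j y_j$ would have norm at least $k$ for every $k$.

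For $y\ge0$ in $Z$, let $p(y)=\inf\{\|y'\|:y'\ge y\}$. This function is increasing and subadditive. By (6),
$$\|\Gamma(u,v)^{-1}y\|\le M(x)\,p(y)\quad\text{for } u\le x\le v,\ y\ge0.\tag{18}$$
By (16), $E(\alpha,\beta;\alpha,w)\le(B(w,\alpha)+\Gamma(\alpha,\beta))(w-\alpha)$. So (17) gives
$$p\big(E(\alpha,\beta;\alpha,w)\big)\le c\,\|\beta-\alpha\|\,\|w-\alpha\|.\tag{19}$$
We extend this estimate to all subintervals:
$$p\big(E(\alpha,\beta;u,v)\big)\le9c\,\|\beta-\alpha\|\,\|v-u\|.\tag{20}$$
Let $z=v-u\ne0$, $r=\|\beta-\alpha\|$ and $k=\lceil r/\|z\|\rceil\le2r/\|z\|$. Put $u_j=\alpha+\frac jk(u-\alpha)$ and $v_j=u_{j+1}+z$, so that $\|v_j-u_j\|\le2\|z\|$ for $0\le j<k$. The difference
$$E(\alpha,\beta;u_{j+1},u_{j+1}+z)-E(\alpha,\beta;u_j,u_j+z)$$
does not involve $\Gamma(\alpha,\beta)$. We may therefore replace $(\alpha,\beta)$ in it by $(u_j,v_j)$, which shows that it is at most $E(u_j,v_j;u_j,v_j)$. Summing over $j$, we get
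$$E(\alpha,\beta;u,v)\le E(\alpha,\beta;\alpha,\alpha+z)+\sum_{j=0}^{k-1}E(u_j,v_j;u_j,v_j).$$
By (19), the value of $p$ on the right side is at most $cr\|z\|+4ck\|z\|^2\le9cr\|z\|$. This proves (20).

In case (a), (18) and (20) give (H2), and Theorem 2.1 yields existence, uniqueness and convergence.

Consider case (b), and put $\ell_x=9cM(x)$. By (8), (18) and (20), for every pair $(u,v)$ with $u\le x\le v$ we have
$$\|Re\|\le\ell_x\|v-u\|^2,\qquad\|(R-I)z\|\le\ell_xd\,\|z\|,\tag{21}$$
with $z$ as in (5). Similarly, (7) gives $\|Tv-Tu\|\le\ell_{\alpha_0}d\,\|v-u\|$ for all $u\le v$ in $D$. So $T$ preserves limits of monotone sequences. By regularity, $T^n\alpha_0$ and $T^n\beta_0$ converge to the least and the greatest fixed points $u_*\le u^*$ of $T$. In view of (2), it suffices to prove that $u_*=u^*$.

For $t\in[0,1]$, the mapping $P_tx=(1-t)Tx+tu^*$ sends $[u_*,u^*]$ into itself, and on this interval it increases with $t$. Its least fixed point there is $x_t=\lim_nP_t^nu_*$. Thus $x_t$ increases with $t$, from $x_0=u_*$ to $x_1=u^*$. Let $\tau=\inf\{t:x_t=u^*\}$ and $x=x_\tau$.

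We claim that $x=u^*$, which is clear if $\tau=1$. For $t>\tau$ we have
$$x\le P_tx\le x+(t-\tau)b,\qquad P_t^nx\to x_t=u^* .$$
The proof of (9) used (5) only for intervals containing $x$. By (21), it is valid here with $\ell_xd$ in place of $h$, with $q=1/2$ and with $\rho=1/(2\ell_x)$. For $t$ close to $\tau$ it gives
$$\|u^*-x\|\le2(t-\tau)(1+\ell_xd)\,d .$$
Letting $t\downarrow\tau$ proves the claim.

Suppose that $\tau>0$. For $t<\tau$, the vector $w=u^*-x_t$ is nonzero. By (4) for the pair $(x_t,u^*)$,
$$w=P_tu^*-P_tx_t\le Sw+e .$$
Hence $w\le Re$, and (21) gives $\|w\|\ge1/\ell_{u^*}$. By regularity, $x_t$ converges along a sequence $t\uparrow\tau$. The limit is a fixed point of $P_\tau$ in $[u_*,u^*]$ different from $u^*$, which contradicts $x_\tau=u^*$. Therefore $\tau=0$ and $u_*=u^*$.

In both cases $\alpha_n\le u^*\le\beta_n$, so the quadratic estimate follows from (3), (18) and (19). $\square$

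**Remark 3.** If neither (a) nor (b) is assumed, there may be no solution. Let $X=Z=C[-1,1]$, $\alpha_0=0$ and $\beta_0=1$. Put
$$a_\pm(\xi)=\sqrt{\max\{\pm\xi,0\}},\qquad I_-(x)=\frac18\int_{-1}^0x,\qquad I_+(x)=\frac18\int_0^1x,$$
and define
$$F(x)=\big(a_++I_-(x)\big)(1-x)-\big(a_-+I_+(1-x)\big)x,$$
$$\Gamma(u,v)z=\mu z-(1-v)I_-(z)-uI_+(z),\qquad\mu(\xi)=\sqrt{|\xi|}+I_-(v)+I_+(1-u).$$
Continuity at $\xi=0$ implies
$$I_-(x)+I_+(1-x)>0\quad\text{for every } x\in D.\tag{22}$$
Hence $\min\mu>0$ for $u\le v$ in $D$.

Write $\Gamma(u,v)=\mu(I-L)$. The operator $L$ is positive and bounded from $L^1$ into $C[-1,1]$. Its norm in $L^1$ is at most $\frac18\int_{-1}^1|\xi|^{-1/2}d\xi=\frac12$. So $\sum_k L^k$ converges on $C[-1,1]$, and $\Gamma(u,v)$ has a positive inverse. Moreover, $F(0)=a_+$, $F(1)=-a_-$, $\Gamma(x,x)=-F'(x)$, and $\Gamma(u,v)$ increases with $[u,v]$. Thus (H1) holds. Since $\Gamma$ is Lipschitz in $(u,v)$, conditions (16) and (17) hold with $B(w,\alpha)=\int_0^1F'(\alpha+t(w-\alpha))\,dt$.

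Suppose that $x\in D$ and $F(x)=0$. For $\xi<0$ we then have $x(\xi)\le I_-(x)|\xi|^{-1/2}$. Integration gives $I_-(x)\le\frac14I_-(x)$, so $I_-(x)=0$. In the same way $I_+(1-x)=0$. This contradicts (22), so $F$ has no zero in $D$.
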